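\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pd}{P_{\partial}}
\newcommand{\Sd}{S_{\partial}}
\newcommand{\Zl}{Z_{\mathrm{loc}}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ran}{ran}
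\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dfc}{def}

\begin{document}

\title[Compatibility of Power and Energy Ports]{Compatibility of Power and
Energy Ports in Linear Boundary Port-Hamiltonian Systems with Implicit
Nonnegative Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A boundary port-Hamiltonian system on a Stokes-Lagrange subspace has power
ports and energy ports. We ask whether they may be terminated independently
of each other. We answer this for constant coefficient systems of any order on
a bounded interval, assuming that the constitutive symbol $G$ is invertible as
a rational matrix and nonnegative on the imaginary axis. The energy ports are
chosen so that the Hamiltonian density is nonnegative, which is then always
possible. The port variables obey linear constraints, and we give an explicit
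formula, in terms of $G$ and the Hamiltonian operator, for the rank $d$ of the
power form on these constraints. The Stokes-Dirac structure and the
Stokes-Lagrange subspace compose, after closure, to a Dirac structure over the
energy space if and only if $d=0$. In that case every passive termination
defines a relation with maximal dissipative closure. If $d>0$ and the
dispersion polynomial depends on the wave number, this fails for a generic
pair of passive terminations, and for some pair of lossless ones. In its
strain-momentum formulation, a rod with non-local elasticity has $d=0$, and the
same rod with lateral inertia has $d=2$.
\end{abstract}

\maketitle

\section{Introduction}

Boundary port-Hamiltonian systems describe a distributed physical system
together with the variables through which it exchanges power with its
surroundings \cite{SM02}. On an interval, these variables also solve the
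problem of choosing boundary conditions. Consider $\partial_t x=JQx$, with $Q$
a positive definite matrix and $J$ a formally skew-adjoint differential
operator with invertible leading coefficient. Then \emph{every} maximal passive
relation between the port variables yields a contraction semigroup
\cite{LZM,JZ}. Starting from the finite-dimensional theory \cite{SM18},
Maschke and van der Schaft \cite{MS} replaced $Q$ by a pair $(P,S)$ of
reciprocal differential operators. This leads to
\begin{equation}\label{eq:pde}
\frac{\partial}{\partial t}P\xi=JS\xi,\qquad
\frac{d\mathfrak H}{dt}=e_\partial^\top f_\partial
-\Big[\varepsilon_\partial^\top\frac{d\chi_\partial}{dt}\Big]_a^b .
\end{equation}
The balance equation contains the \emph{power ports} $(f_\partial,e_\partial)$
of the Stokes-Dirac structure of $J$, and the \emph{energy ports}
$(\chi_\partial,\varepsilon_\partial)$ of the Stokes-Lagrange subspace of
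$(P,S)$.

However, the two families of ports are constructed separately, whereas along a
solution they are traces of one and the same function. This raises a question
which has no counterpart for explicitly defined energy. \emph{May one attach
any passive termination to the power ports, and any passive termination to the
energy ports?}

In this paper we answer this question for constant coefficients on a bounded
interval, when $G=SP^{-1}$ is an invertible rational matrix and the Hamiltonian
density is nonnegative. The variables in the balance equation are in general
subject to linear constraints. Let $d$ be the rank of the power form on the
space of constraints at one point. By analogy with Dirac's classification
\cite{Dirac}, $d$ is the number of \emph{second-class} constraints. We shall
prove that
\begin{equation}\label{eq:index}
d=\delta+\deg\det(I-JG)+\deg\det(I+G^{-1})
-\deg\det\big(I+G^{-1}+J(I+G)J^*\big),
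\end{equation}
where $\delta$ is the number of power ports and $J^*$ is the formal adjoint.
The closed composition of the two structures is a Dirac structure if and only
if $d=0$ (Theorem \ref{thm:dirac}). Call a termination well-posed if the
relation which it defines in the energy space has maximal dissipative closure.
For $d=0$ all passive terminations are well-posed. For $d>0$ a generic pair of
passive terminations is ill-posed, except in the degenerate case where
$\det(\lambda P(s)-J(s)S(s))$ does not depend on $s$ (Theorem \ref{thm:main}).
We also compute the exact deficiency of each passive termination.

Let us indicate the closest earlier work. Stokes-Lagrange subspaces have been
developed further in \cite{BH1,BH2,BH3}. In \cite{BH3} it is observed, for the
nanorod, that a Robin condition at the energy port also affects the power port.
The conflict between constitutive and mechanical boundary conditions is well
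known in non-local elasticity \cite{RBDM}. Boundary triplets describing the
self-adjoint, skew-adjoint and maximal dissipative restrictions of a relation in
range representation are constructed in \cite{GPPS}. Solvability conditions for
abstract dissipative descriptor equations are given in \cite{JM,MZ}. The
equivalence of geometric and descriptor formulations on Hilbert spaces is proved
in \cite{FR}, where existence of trajectories is not presupposed. It is known
that a composition of infinite-dimensional Dirac structures need not be a Dirac
structure \cite{KZSB}. To our knowledge, these works contain neither a criterion
for the compatibility of the two kinds of ports nor the invariant
\eqref{eq:index}. Our tools are classical: two-variable polynomial matrices
\cite{WT,SR}, the residue duality of polynomial models \cite{Fuh}, and von
Neumann's extension theory for linear relations \cite{BHS}, which was applied to
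pairs of differential operators in \cite{Ben}.

Section \ref{sec:reminder} recalls the algebraic tools and the class of
systems. Section \ref{sec:term} defines terminations and port constraints and
gives two motivating examples. Section \ref{sec:constr} determines all linear
relations between the port values. Section \ref{sec:main} contains the main
theorems and further examples.

\section{Reminder on polynomial matrices and Stokes-Lagrange subspaces}
\label{sec:reminder}

In this section we first collect some facts on polynomial and rational
matrices. We then recall the construction of \cite{MS} and discuss the sign of
its Hamiltonian.

\subsection{Polynomial and rational matrices}

All coefficients are real. A polynomial matrix $F(s)$ acts on functions as
$F(\partial/\partial z)$, and we put $\cF=C^\infty([a,b],\R^n)$. For a rational
matrix we write $F^*(s)=F^\top(-s)$, and \emph{nonsingular} means that $\det F$
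is not identically zero. A \emph{boundary functional} is a finite linear
combination of values of a function and its derivatives at $a$ and $b$. We shall
use the following standard facts; see \cite{PW} for the Smith form, which
reduces the first two to scalar equations.
\begin{itemize}
\item[(F1)] A nonsingular $n\times n$ polynomial matrix $F$ maps $\cF$ onto
$\cF$. Its kernel, in $\cF$ or in the distributions on $(a,b)$, has dimension
$\deg\det F$. It consists of exponential polynomials whose exponents are roots
of $\det F$. A polynomial matrix annihilating this kernel equals $\Psi F$ with
$\Psi$ polynomial.
\item[(F2)] For such $F$, a boundary functional vanishing on $\ker F$ has the
form $\theta\mapsto\int_a^b g^\top F\theta\,dz+\ell(F\theta)$, with $g\in\cF$
and $\ell$ a boundary functional (variation of constants).
\item[(F3)] If the rows of a polynomial matrix $F$ are linearly independent
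over $\R$, then the map $\xi\mapsto((F\xi)(a),(F\xi)(b))$ is onto.
\end{itemize}

The degree of a rational function is that of its numerator minus that of its
denominator. For a rational vector $f$, we denote by $f_+$ its polynomial part
and by $\res f$ the coefficient of $s^{-1}$ in its expansion at infinity. Let
$\Lambda_0$ be the space of strictly proper column vectors, of the length
required by the context. Every rational matrix has a Smith-McMillan form at
infinity \cite{Kai}:
\begin{equation}\label{eq:SMM}
F=B_1\begin{pmatrix}\diag(s^{k_j})&0\\0&0\end{pmatrix}B_2,\qquad
k_j\in\mathbb Z,
\end{equation}
where $B_1,B_2$ and their inverses are proper.

\begin{lemma}\label{lem:lattice}
Let $F$ be a rational matrix.
\begin{enumerate}
\item[(i)] If $B=B^*$ is proper and $B(\infty)>0$, then
$2\dim_\R(F\Lambda_0)_+=\deg\det(I+FBF^*)$.
\item[(ii)] Let $F$ be square and nonsingular. If a polynomial vector $\psi$
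satisfies $\res(\psi^*x)=0$ for all $x\in\Lambda_0\cap F\Lambda_0$, then
$\psi\in((F^*)^{-1}\Lambda_0)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
The factors $B_1,B_2$ in \eqref{eq:SMM} map $\Lambda_0$ onto itself. Hence
$(F\Lambda_0)_+\cong(F\Lambda_0+\Lambda_0)/\Lambda_0$ has dimension
$\sum_j\max(k_j,0)$. As $\omega\to\infty$, the nonzero eigenvalues of
$(FBF^*)(i\omega)$ are positive and comparable to the $\omega^{2k_j}$. This gives
(i).

For nonsingular $F_1$, the annihilator of $F_1\Lambda_0$ under
$\res(\psi^*x)$ is $(F_1^*)^{-1}\Lambda_0$. The annihilator of
$\Lambda_0\cap F\Lambda_0=B_1\diag(s^{\min(k_j,0)})\Lambda_0$ is therefore
\[
(B_1^*)^{-1}\diag(s^{\max(-k_j,0)})\Lambda_0=\Lambda_0+(F^*)^{-1}\Lambda_0 .
\]
Taking polynomial parts gives (ii).
\end{proof}

\subsection{Power ports and energy ports}

Let $J,P,S$ be $n\times n$ polynomial matrices with $J^*=-J$. Assume that
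$\binom PS$ is \emph{maximally reciprocal}: $S^*P=P^*S$, and
$\binom{P(s)}{S(s)}$ has rank $n$ for all $s\in\mathbb C$. On smooth functions
$\binom PS$ is then injective, and its image is the kernel of $(S^*,-P^*)$. In
particular
\begin{equation}\label{eq:max}
\ker P\cap\ker S=0,\qquad \ker P^*=S\ker P,\qquad \ker S^*=P\ker S .
\end{equation}
As in \cite{MS}, choose minimal factorizations
\begin{align}
J(\eta)+J^\top(\zeta)&=(\zeta+\eta)\,T^\top(\zeta)\Sigma T(\eta),
\label{eq:facJ}\\
S^\top(\zeta)P(\eta)-P^\top(\zeta)S(\eta)&=(\zeta+\eta)
\big(\Sd^\top(\zeta)\Pd(\eta)-\Pd^\top(\zeta)\Sd(\eta)\big).\label{eq:facR}
\end{align}
Here $\Sigma$ is an invertible symmetric $\delta\times\delta$ matrix, and
$\Pd,\Sd$ have $p$ rows each. The rows of $T$ are linearly independent over $\R$,
and so are those of $\binom{\Pd}{\Sd}$.

The energy and co-energy variables are $x=P\xi$ and $e=S\xi$. The power port
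variables $(f_\partial,e_\partial)$ are linear coordinates for the boundary
values of $\tau=Te$, such that
$2e_\partial^\top f_\partial=[\tau^\top\Sigma\tau]_a^b$. We shall work with
$\tau$ itself. The energy port variables are the boundary values of
$\chi=\Pd\xi$ and $\varepsilon=\Sd\xi$. The Hamiltonian $\mathfrak H$ in
\eqref{eq:pde} is the quadratic functional of the two-variable polynomial matrix
\begin{equation}\label{eq:H}
H(\zeta,\eta)=S^\top(\zeta)P(\eta)-(\zeta+\eta)\Sd^\top(\zeta)\Pd(\eta).
\end{equation}
This matrix is symmetric by \eqref{eq:facR}, so it agrees with the symmetrized
expression in \cite{MS}.

\subsection{Nonnegative Hamiltonians}

From Section \ref{sec:term} on, the following assumption is in force.

\begin{assumption}\label{ass}
The matrices $P$ and $S$ are nonsingular, and the Hamiltonian density is
nonnegative: $H(\zeta,\eta)=D^\top(\zeta)D(\eta)$ for a polynomial matrix $D$, not
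necessarily square.
\end{assumption}

We call $G=SP^{-1}=G^*$ the \emph{constitutive symbol}. Under Assumption
\ref{ass} we have $D^*D=S^*P$ and $\mathfrak H(\xi)=\frac12\|D\xi\|^2$ in the
$L^2$ norm. More generally
\begin{equation}\label{eq:energy}
\langle D\xi_1,D\xi_2\rangle=\int_a^b(S\xi_1)^\top P\xi_2\,dz
-\big[(\Sd\xi_1)^\top\Pd\xi_2\big]_a^b .
\end{equation}
The \emph{energy space} $\cH$ is the closure of $D\cF$ in $L^2$. Exchanging
$(P,\Pd)$ with $(S,\Sd)$ preserves \eqref{eq:facR} and $H$. We refer to this
exchange by the words ``by symmetry''.

\begin{note}
The sign of $H$ depends on the factorization \eqref{eq:facR}. Let
$P=1-\alpha s^2$ with $\alpha>0$, and $S=1$. The choice
$(\Pd,\Sd)=(-\alpha s,1)$ gives $H=1+\alpha\zeta\eta$. The choice $(1,\alpha s)$
gives the indefinite $H=1-\alpha(\zeta^2+\zeta\eta+\eta^2)$. The second is the
order printed for the non-local rod in \cite{MS}, but the mechanical energy
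belongs to the first.
\end{note}

The next proposition shows that a good choice exists whenever it can be
expected. It is a form of minimal spectral factorization; compare the treatment
of nonnegative input-output Hamiltonian systems in \cite[Section 3.3]{SSC}.

\begin{proposition}
Let $P,S$ be nonsingular. The factorization \eqref{eq:facR} can be chosen so that
Assumption \ref{ass} holds if and only if $G(i\omega)\ge0$ for all real $\omega$ at
which it is defined.
\end{proposition}

\begin{proof}
Necessity follows from $P^*GP=D^*D$. Conversely, a real rational nonsingular
$G=G^*$ which is nonnegative on the imaginary axis equals $W^*W$, where $W$ is
square, real rational, and has half the McMillan degree of $G$. This is
\cite[Theorem 1]{BF} after a Cayley transform. Poles and zeros on the axis and at
infinity are allowed.

For rational $F$ put $L_F(\zeta,\eta)=(F(-\zeta)-F(\eta))/(\zeta+\eta)$. The least
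number of rows in a rational factorization $L_F=F_1^\top(\zeta)F_2(\eta)$ is the
McMillan degree of $F$. For proper $F$ this is read off from a minimal
realization, and the general case follows by a M\"obius substitution. The left side
of \eqref{eq:facR} is $(\zeta+\eta)P^\top(\zeta)L_GP(\eta)$. Thus $G$ has McMillan
degree $2p$ and $W$ has McMillan degree $p$. We may therefore write
$P^\top(\zeta)W^\top(\zeta)L_WP(\eta)=F_1^\top(\zeta)F_2(\eta)$ with $p$ rows. With
$D=WP$ this reads
\[
S^\top(\zeta)P(\eta)-D^\top(\zeta)D(\eta)=(\zeta+\eta)F_1^\top(\zeta)F_2(\eta).
\]
Subtracting the transposed identity, with $\zeta$ and $\eta$ exchanged, shows that
$(F_2,F_1)$ satisfies \eqref{eq:facR} in place of $(\Pd,\Sd)$. Hence the real span
of the $2p$ rows of $F_1,F_2$ contains the $2p$ independent rows of $\Pd,\Sd$, and
the two spans coincide. So $F_1,F_2$ are polynomial and form a minimal
factorization. Fixing $\zeta$ with $D(\zeta)$ invertible shows that $D$ is
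polynomial too.
\end{proof}

\section{Terminations of the ports and motivating examples}\label{sec:term}

In this section we make the question of the introduction precise. We then show
on two examples that the ports may be constrained, with quite different effects.

\subsection{Terminations and port constraints}

Writing $\theta$ for $\partial\xi/\partial t$, the system is described by
\[
\cB=\{(\xi,\theta)\in\cF\times\cF\mid P\theta=JS\xi\}.
\]
By (F1), every $\xi\in\cF$ occurs in some pair of $\cB$, and so does every
$e=S\xi\in\cF$. Let $m=\delta+2p$. For any $(\xi,\theta)\in\cF\times\cF$ define
\[
w=(\tau,\varepsilon,\dot\chi)=(TS\xi,\Sd\xi,\Pd\theta),\qquad
v(\xi,\theta)=(w(a),w(b))\in V=\R^m\times\R^m .
\]
The \emph{power forms} on $\R^m$ and on $V$ are
\[
\beta(w_1,w_2)=\tau_1^\top\Sigma\tau_2-\varepsilon_1^\top\dot\chi_2
-\varepsilon_2^\top\dot\chi_1,\qquad q(v_1,v_2)=[\beta(w_1,w_2)]_a^b .
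\]
Orthogonality in $V$ always refers to $q$. We have an orthogonal sum
$V=V_D\oplus V_L$, where $V_D$ carries the values of $\tau$ and $V_L$ those of
$(\varepsilon,\dot\chi)$. The signatures are $(\delta,\delta)$ and $(2p,2p)$. By
\eqref{eq:facJ} and \eqref{eq:energy}, any two elements of $\cB$ satisfy the
bilinear version of the balance equation,
\begin{equation}\label{eq:green}
\langle D\xi_1,D\theta_2\rangle+\langle D\theta_1,D\xi_2\rangle
=q\big(v(\xi_1,\theta_1),v(\xi_2,\theta_2)\big).
\end{equation}

\begin{definition}[Composition]
The \emph{composition} of the Stokes-Dirac structure and the Stokes-Lagrange
subspace is
\[
\cA=\{(D\xi,D\theta,v(\xi,\theta))\mid(\xi,\theta)\in\cB\}
\subset\cH\times\cH\times V .
\]
It is isotropic for the pairing
$\langle h_1,k_2\rangle+\langle k_1,h_2\rangle-q(v_1,v_2)$. Its closure is a
\emph{Dirac structure} if $\overline{\cA}=\cA^\perp$ for this pairing.
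\end{definition}

For a subspace $K\subset V$ define the linear relation
\[
A_K=\{(D\xi,D\theta)\mid(\xi,\theta)\in\cB,\ v(\xi,\theta)\in K\}
\subset\cH\times\cH .
\]
We write $A_0$ when $K=0$, and $\ran(\lambda-A)=\{\lambda h-k\mid(h,k)\in A\}$.

\begin{definition}[Termination]
A \emph{passive termination} is a subspace $K\subset V$ of dimension $m$ with
$q(v,v)\le0$ on $K$. It is \emph{lossless} if $q$ vanishes on $K$. It is
\emph{decoupled} if $K=K_D\oplus K_L$ with $K_D\subset V_D$ and $K_L\subset V_L$.
Its \emph{deficiency} is $\dfc K=\dim\ran(1-A_K)^\perp$. It is \emph{well-posed} if
$\dfc K=0$, and \emph{ill-posed} otherwise.
\end{definition}

A decoupled termination is thus a pair of terminations, one for each kind of
port. By \eqref{eq:green} the relation $A_K$ is dissipative, so that well-posedness
means that $\overline{A_K}$ is maximal dissipative. The meaning for the Cauchy
problem is given in Proposition \ref{prop:cauchy}.

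\begin{definition}[Port constraint]
A vector $y\in\R^m$ is a \emph{port constraint} if there is a polynomial vector
$\psi$ such that
\[
\beta(y,w)=\psi^*(P\theta-JS\xi)\qquad\text{for all }\xi,\theta\in\cF .
\]
Thus $\beta(y,w)=0$ is a differential consequence of the equations. Let $\Zl$ be
the space of port constraints, and put
\[
r=\dim\Zl,\qquad d=\operatorname{rank}\big(\beta|_{\Zl}\big).
\]
The constraints are \emph{first class} if $d=0$.
\end{definition}

Finally, the \emph{dispersion polynomial} is
$\Delta(\lambda,s)=\det(\lambda P(s)-J(s)S(s))$. For real $\lambda\neq0$ the
polynomial $\Delta(\lambda,\cdot)$ is nonzero. Indeed $G(i\omega)>0$ for almost all
$\omega$, and $(JG)(i\omega)$ then has imaginary eigenvalues.

\subsection{Motivating examples}

\begin{example}\label{ex:bbm}
Take $J=s$, $P=1-s^2$ and $S=1$ on $[-1,1]$. This is the linearized
Benjamin-Bona-Mahony equation $e_t-e_{zzt}=e_z$, with energy
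$\frac12\int(e^2+e_z^2)\,dz$. The ports are $\tau=e$, $\varepsilon=e$, $\chi=-e_z$,
and $\Sigma=1$. The constraint $\tau=\varepsilon$ corresponds to $y=(1,0,1)$, and
$\beta(y,y)=1$.

Close the power port by $e(-1)=e(1)$ and the energy ports by $\dot\chi(\pm1)=0$. Both
terminations are lossless. Multiplying the equation by $\sinh z$ and integrating
gives, at an instant when $e$ has compact support,
\[
\cosh(1)\,\frac{d}{dt}\big(e(1)-e(-1)\big)=-\int_{-1}^1e\cosh z\,dz .
\]
Hence no classical solution starts from a nonzero nonnegative test function.
\end{example}

\begin{example}\label{ex:rod}
Consider a rod with stress $\sigma$ and velocity $\upsilon$. Take
$\xi=(\sigma,\upsilon)$ and
\[
J=\begin{pmatrix}0&s\\s&0\end{pmatrix},\qquad
P=\diag(1-\alpha s^2,\,1-\alpha's^2),\qquad S=I .
\]
Here $\alpha>0$ describes non-local elasticity, as in \cite{MS}, and $\alpha'\ge0$
describes lateral inertia. The energy is
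$\frac12\int(\sigma^2+\alpha\sigma_z^2+\upsilon^2+\alpha'\upsilon_z^2)\,dz$. We have
$\tau=(\sigma,\upsilon)$ and $\beta(w,w)=2\sigma\upsilon-2\varepsilon^\top\dot\chi$.

If $\alpha'=0$, the energy port is $(\chi_1,\varepsilon_1)=(-\alpha\sigma_z,\sigma)$.
The constraint $\sigma=\varepsilon_1$ corresponds to the vector $y_1$ whose nonzero
entries are $\upsilon=\dot\chi_1=1$. It satisfies $\beta(y_1,y_1)=0$.

If $\alpha'>0$, there is a second energy port
$(\chi_2,\varepsilon_2)=(-\alpha'\upsilon_z,\upsilon)$. The constraint
$\upsilon=\varepsilon_2$ corresponds to the vector $y_2$ with
$\sigma=\dot\chi_2=1$. Now $\beta(y_2,y_2)=0$, but $\beta(y_1,y_2)=1$.
\end{example}

We shall see that $\dot\chi=0$, together with $\sigma=0$ at the power ports, is
well-posed for the first rod and ill-posed for the second. The mere presence of
constraints is therefore not the obstruction.

\section{Linear relations between the port variables}\label{sec:constr}

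In this section we first count the port constraints. We then determine the
remaining relations, which couple the two ends of the interval. Nonnegativity of
the energy is essential in both steps.

\subsection{The number of port constraints}

Define
\[
\Lambda=\{u\in\R(s)^n\mid Du\in\Lambda_0\},\qquad
\cX=(S\Lambda)_+,\qquad\cE=(P\Lambda)_+,\qquad\cT=(J\Lambda_0)_+ .
\]
The matrix $D$ has full column rank. By \eqref{eq:SMM}, $\Lambda=Y\Lambda_0$ for a
nonsingular rational $Y$ such that $DY$ is proper and $(DY)(\infty)$ is injective.
Then $B=(DY)^*DY=(SY)^*PY$ is proper, $B=B^*$ and $B(\infty)>0$. It follows that
\begin{equation}\label{eq:Y}
G=SYB^{-1}(SY)^*,\qquad G^{-1}=PYB^{-1}(PY)^*,\qquad
((PY)^*)^{-1}\Lambda_0=S\Lambda .
\end{equation}
The next lemma shows that $\cX$ describes those combinations of the components of
$\chi$ which are differential expressions in $x$.

\begin{lemma}\label{lem:local}
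\begin{enumerate}
\item[(i)] If $\psi\in\cX$, then $\psi^*P=c^\top\Pd$ for some $c\in\R^p$.
\item[(ii)] Let $\psi$ be a polynomial vector with
$\psi^*P=c^\top\Pd+\tilde c^\top\Sd$, where $c\in\R^p$ and $\tilde c=(\Pd\mu)(z)$ for
some $\mu\in\ker P$ and $z\in[a,b]$. Then $\psi\in\cX$ and $\tilde c=0$.
\end{enumerate}
The same holds with $(P,\Pd,\cX)$ and $(S,\Sd,\cE)$ exchanged.
\end{lemma}

\begin{proof}
For rational $f$, the coefficient of $\zeta^{-1}$ in the expansion of
$f(\zeta)/(\zeta+\eta)$ at $\zeta=\infty$ is $f_+(-\eta)$. Let $u\in\Lambda$. Multiply
\eqref{eq:H}, with $H=D^\top(\zeta)D(\eta)$, on the left by
$u^\top(\zeta)/(\zeta+\eta)$ and take this coefficient. Since $(Du)_+=0$, we obtain
the first of the identities
\begin{equation}\label{eq:res}
((Su)_+)^*P=\res(\Sd u)^\top\Pd,\qquad((Pu)_+)^*S=\res(\Pd u)^\top\Sd .
\end{equation}
The second follows by symmetry. This proves (i).

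For (ii), apply the first identity to $\mu$. This gives
$\tilde c^\top\res(\Sd u)=0$ for all $u\in\Lambda$. If moreover $Pu\in\Lambda_0$, the
second identity gives $\res(\Pd u)=0$, because the rows of $\Sd$ are independent.
For such $u$,
\[
\res(\psi^*Pu)=c^\top\res(\Pd u)+\tilde c^\top\res(\Sd u)=0 .
\]
Thus $\psi$ annihilates $\Lambda_0\cap PY\Lambda_0$. By Lemma \ref{lem:lattice}(ii)
and \eqref{eq:Y}, $\psi\in\cX$. Part (i) and the independence of the rows of
$\binom{\Pd}{\Sd}$ now give $\tilde c=0$.
\end{proof}

\begin{proposition}\label{prop:r}
We have $2\dim\cX=\deg\det(I+G)$, $2\dim\cE=\deg\det(I+G^{-1})$ and
$r\le\dim\cX+\dim\cE$. More precisely,
\begin{equation}\label{eq:r}
2r=2\delta+2\dim\cX+2\dim\cE-\deg\det\big(I+G^{-1}+J(I+G)J^*\big).
\end{equation}
\end{proposition}

\begin{proof}
The first two formulas follow from Lemma \ref{lem:lattice}(i) and \eqref{eq:Y}.

Treating \eqref{eq:facJ} as in the preceding proof gives
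$((Ju)_+)^*=\res(Tu)^\top\Sigma T$ for $u\in\Lambda_0$. Since the rows of $T$ are
independent, $\res(Tu)$ ranges over $\R^\delta$. So the $t^*$ with $t\in\cT$ are
exactly the real combinations of the rows of $T$, and $\dim\cT=\delta$.

A vector $y\in\R^m$ corresponds bijectively to a triple
$(t,c_1,c_2)\in\cT\times\R^p\times\R^p$ through
\[
\beta(y,w)=t^*S\xi+c_1^\top\Pd\theta+c_2^\top\Sd\xi .
\]
It is a port constraint if and only if there are polynomial vectors $\psi,\phi$ with
\begin{equation}\label{eq:triple}
c_1^\top\Pd=\psi^*P,\qquad c_2^\top\Sd=\phi^*S,\qquad\psi^*J+\phi^*+t^*=0 .
\end{equation}
By Lemma \ref{lem:local}, used with $\mu=0$, the space $\Zl$ is therefore isomorphic
to the kernel of
\[
\cX\times\cE\times\cT\ni(\psi,\phi,t)\mapsto-J\psi+\phi+t .
\]
The image contains $\cT$, which gives the inequality. Since
$(Jf)_+-Jf_+\in\cT$ for every rational $f$, the image is $(F\Lambda_0)_+$ with the
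block row $F=(JSY,\ PY,\ J)$. Apply Lemma \ref{lem:lattice}(i) with the weight
$\diag(B^{-1},B^{-1},I)$, and use \eqref{eq:Y}. Twice the dimension of the image is
then the last degree in \eqref{eq:r}.
\end{proof}

\subsection{Relations involving both ends}

Define the space of attainable port values, its orthogonal and its radical:
\[
C=v(\cB),\qquad Z=C^\perp,\qquad N=C\cap Z .
\]
The elements of $Z$ are all the linear relations between the port values. To
describe them we need the spaces
\[
\cN_P=\{\mu\in\ker P\mid\Pd\mu=0\text{ at }a,b\},\qquad
\cN_S=\{\mu\in\ker S\mid\Sd\mu=0\text{ at }a,b\}.
\]
Put $\cB_0=\cB\cap(\cN_P\times\cN_S)$ and $n_0=\dim\cB_0$. By \eqref{eq:max}, a pair in
$\cB_0$ is determined by its first entry, so $n_0\le\dim\cN_P$.

\begin{lemma}\label{lem:kerD}
$\ker D=\cN_P\oplus\cN_S$.
\end{lemma}

\begin{proof}
Both spaces lie in $\ker D$ by \eqref{eq:energy}, and the sum is direct by
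\eqref{eq:max}. If $D\mu=0$ then $S^*P\mu=0$. By \eqref{eq:max}, $\mu=\mu_1+\mu_2$ with
$P\mu_1=0$ and $S\mu_2=0$. For every $\xi$, \eqref{eq:energy} gives
\[
0=\langle D\xi,D\mu_1\rangle+\langle D\mu_2,D\xi\rangle
=-\big[(\Sd\xi)^\top\Pd\mu_1+(\Sd\mu_2)^\top\Pd\xi\big]_a^b .
\]
By (F3), $\mu_1\in\cN_P$ and $\mu_2\in\cN_S$.
\end{proof}

For $\mu_1\in\cN_P$, $\mu_2\in\cN_S$ and all $\xi,\theta\in\cF$, it follows from
\eqref{eq:energy} that
\begin{equation}\label{eq:null}
\big[(\Sd\mu_1)^\top\Pd\theta\big]_a^b=\int_a^b(S\mu_1)^\top P\theta\,dz,\qquad
\big[(\Pd\mu_2)^\top\Sd\xi\big]_a^b=\int_a^b(P\mu_2)^\top S\xi\,dz .
\end{equation}

\begin{lemma}\label{lem:global}
Let $y\in V$ and $g\in\cF$ satisfy $q(y,v(\xi,\theta))=\int_a^bg^\top S\xi\,dz$ for all
$(\xi,\theta)\in\cB$. Then there are $\mu_1\in\cN_P$ and $\mu_2\in\cN_S$ such that
\[
g=JS\mu_1-P\mu_2,\qquad y-v(\mu_1,\mu_2)\in\Zl\times\Zl .
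\]
\end{lemma}

\begin{proof}
Write $q(y,v(\xi,\theta))=\ell_0(\xi)+\ell_1(\theta)+\ell_2(\xi)$, where the three terms
involve the boundary values of $\tau$, $\dot\chi$ and $\varepsilon$ respectively. Taking
$\xi=0$ shows that $\ell_1$ vanishes on $\ker P$. By (F2),
\[
\ell_1(\theta)=\int_a^bg_1^\top P\theta\,dz+\sum_{z=a,b}(\psi_z^*P\theta)(z)
\]
with $g_1\in\cF$ and polynomial vectors $\psi_a,\psi_b$. Compactly supported $\theta$
give $P^*g_1=0$. By \eqref{eq:max}, $g_1=-S\mu_1$ with $P\mu_1=0$. By \eqref{eq:facR}
the integral then equals
\[
\big[(\Pd\mu_1)^\top\Sd\theta-(\Sd\mu_1)^\top\Pd\theta\big]_a^b .
\]
The derivatives of $\theta$ at $a$ and at $b$ are independent. Hence at each end
\[
\psi_z^*P=c_z^\top\Pd\pm(\Pd\mu_1)(z)^\top\Sd
\]
for some $c_z\in\R^p$. Lemma \ref{lem:local}(ii) shows that $\mu_1\in\cN_P$.

Taking $\theta=0$ shows that $\ell_2$ vanishes on $\ker S$, so the symmetric argument
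applies to $\ell_2$. We obtain $\mu_2\in\cN_S$ and polynomial vectors $\phi_z$ with
\begin{align*}
\ell_1(\theta)&=-\big[(\Sd\mu_1)^\top\Pd\theta\big]_a^b
+\sum_{z=a,b}(\psi_z^*P\theta)(z),\\
\ell_2(\xi)&=-\big[(\Pd\mu_2)^\top\Sd\xi\big]_a^b+\sum_{z=a,b}(\phi_z^*S\xi)(z).
\end{align*}
Consequently there are $t_a,t_b\in\cT$ such that, for all $\xi,\theta\in\cF$,
\[
q\big(y-v(\mu_1,\mu_2),v(\xi,\theta)\big)
=\sum_{z=a,b}\big(\psi_z^*P\theta+\phi_z^*S\xi+t_z^*S\xi\big)(z).
\]
On the other hand, for $(\xi,\theta)\in\cB$ and $e=S\xi$, equations \eqref{eq:facJ} and
\eqref{eq:null} give
\[
q\big(v(\mu_1,\mu_2),v(\xi,\theta)\big)=\int_a^b(JS\mu_1-P\mu_2)^\top e\,dz .
\]
Therefore
\[
\int_a^b(g-JS\mu_1+P\mu_2)^\top e\,dz
=\sum_{z=a,b}\big((\psi_z^*J+\phi_z^*+t_z^*)e\big)(z).
\]
As $e\in\cF$ is arbitrary, both sides vanish identically. This gives the formula for
$g$, and \eqref{eq:triple} at each end.
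\end{proof}

\begin{proposition}\label{prop:Z}
We have $Z=(\Zl\times\Zl)\oplus v(\cB_0)$ and $v(\cB_0)\subset N$. Moreover
\[
\dim Z=2r+n_0,\qquad\dim Z/N=2d .
\]
\end{proposition}

\begin{proof}
Clearly $\Zl\times\Zl\subset Z$. By \eqref{eq:green} and Lemma \ref{lem:kerD},
$v(\cB_0)\subset N$. Lemma \ref{lem:global} with $g=0$ shows that these two spaces span
$Z$.

Suppose $(\mu_1,\mu_2)\in\cB_0$ and $v(\mu_1,\mu_2)\in\Zl\times\Zl$. By \eqref{eq:triple}
and \eqref{eq:null}, $\int_a^b(S\mu_1)^\top P\theta\,dz$ is a boundary functional of
$P\theta$. As $P\theta$ is arbitrary, $S\mu_1=0$. Then $\mu_1=0$ and $\mu_2=0$. So the sum
is direct and $v$ is injective on $\cB_0$. Finally, $N$ is the radical of $q|_Z$, and
$q|_Z$ has the same rank as $q|_{\Zl\times\Zl}$, namely $2d$.
\end{proof}

\section{Composition of the two structures and well-posed terminations}
\label{sec:main}

First, we show that $C/N$ is the effective boundary space of the system. Second, we
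derive the formula for $d$ and the criterion for a Dirac structure. Third, we compute
the deficiency of the terminations. We end with examples.

\subsection{The reduced port space}

For real $\lambda\ne0$ put $\cM_\lambda=D\ker(\lambda P-JS)\subset\cH$.

\begin{proposition}\label{prop:def}
For every real $\lambda\neq0$, $\ran(\lambda-A_0)^\perp=\cM_{-\lambda}$. Moreover
$(\dom A_0)^\perp$ is finite-dimensional.
\end{proposition}

\begin{proof}
We begin with a regularity statement. Let $F$ be a nonsingular polynomial matrix, and
let $h\in\cH$ be orthogonal to $DF\varphi$ for all $\varphi\in\cF$ with compact support in
$(a,b)$. By the Smith form, $D=U_1D_1$, where $D_1$ is square and nonsingular and $U_1$
consists of the first $n$ columns of a unimodular matrix $U$. Since $h$ is a limit of
elements of $D\cF$, all but the first $n$ components of the distribution $U^{-1}h$ vanish.
Thus $h=U_1h_1$ and $F^*D^*U_1h_1=0$. The matrix $D^*U_1=S^*PD_1^{-1}$ is nonsingular. By
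(F1), $h_1$ lies in a finite-dimensional subspace of $\cF$, and $h_1=D_1\xi'$ with
$\xi'\in\cF$. So $h=D\xi'$, and such $h$ form a finite-dimensional space.

For compactly supported $\varphi$, the pair $\xi=(\det P)\varphi$,
$\theta=(\adj P)JS\varphi$ lies in $\cB$ and has $v=0$. The choice $F=(\det P)I$ gives the
last assertion of the proposition. The choice $F=(\adj P)(\lambda P-JS)$ shows that every
$h\perp\ran(\lambda-A_0)$ has the form $D\xi'$ with $\xi'\in\cF$.

For any $\xi'\in\cF$ put $g=\lambda P\xi'+JS\xi'$. If $(\xi,\theta)\in\cB$ and
$v(\xi,\theta)=0$, then \eqref{eq:energy} and \eqref{eq:facJ} give
\[
\langle D\xi',D(\lambda\xi-\theta)\rangle
=\int_a^b\big(\lambda(S\xi)^\top P\xi'-(S\xi')^\top JS\xi\big)dz
=\int_a^bg^\top S\xi\,dz .
\]
This shows that $\cM_{-\lambda}\perp\ran(\lambda-A_0)$. Conversely, let
$h=D\xi'\perp\ran(\lambda-A_0)$. The last integral, as a functional on $\cB$, vanishes on
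$\ker v$. It therefore equals $q(y,v(\xi,\theta))$ for some $y\in V$. By Lemma
\ref{lem:global}, $g=JS\mu_1-P\mu_2$ with $\mu_1\in\cN_P$ and $\mu_2\in\cN_S$. The function
$\xi''=\xi'-\mu_1+\mu_2/\lambda$ satisfies $(\lambda P+JS)\xi''=0$, and $D\xi''=h$ by Lemma
\ref{lem:kerD}.
\end{proof}

The form $q$ induces a nondegenerate form on $C/N$, which we call the \emph{reduced port
space}. For fixed $\lambda>0$, let $U_\pm\subset C/N$ consist of the classes of
$v(\xi,\pm\lambda\xi)$ with $\xi\in\ker(\pm\lambda P-JS)$. By \eqref{eq:green}, $q$ takes the
value $\pm2\lambda\|D\xi\|^2$ on such a vector, and the vector lies in $N$ if $D\xi=0$.
Hence $U_\pm\cong\cM_{\pm\lambda}$, the space $U_+$ is positive definite and $U_-$ is negative
definite. Again by \eqref{eq:green}, $U_+\perp U_-$.

\begin{proposition}\label{prop:vN}
Let $\lambda>0$.
\begin{enumerate}
\item[(i)] Let $h,k\in\cH$ satisfy $\langle h,k'\rangle+\langle k,h'\rangle=0$ for all
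$(h',k')\in A_0$. Then
\[
(h,k)=(h_0,k_0)+(h_+,\lambda h_+)+(h_-,-\lambda h_-),\qquad
(h_0,k_0)\in\overline{A_0},\quad h_\pm\in\cM_{\pm\lambda}.
\]
\item[(ii)] $C/N=U_+\oplus U_-$. For $(\xi,\theta)\in\cB$, one has $v(\xi,\theta)\in N$ if
and only if $(D\xi,D\theta)\in\overline{A_0}$.
\item[(iii)] The signature of $C/N$ is $(\nu,\nu)$, where
\begin{equation}\label{eq:nu}
\nu=\deg_s\Delta-n_0=m-\dim Z+d .
\end{equation}
\item[(iv)] $\nu=0$ if and only if $\Delta$ does not depend on $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) This is von Neumann's argument. On $\overline{A_0}$ we have
$\|\lambda h_0-k_0\|^2=\lambda^2\|h_0\|^2+\|k_0\|^2$, so $\ran(\lambda-\overline{A_0})$ is
closed. By Proposition \ref{prop:def} we may write
$\lambda h-k=\lambda h_0-k_0+2\lambda h_-$, with $(h_0,k_0)\in\overline{A_0}$ and
$h_-\in\cM_{-\lambda}$. Then $(h,k)-(h_0,k_0)-(h_-,-\lambda h_-)$ has the form
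$(h_+,\lambda h_+)$, and it still satisfies the hypothesis. So
$h_+\perp\ran(-\lambda-A_0)$, that is, $h_+\in\cM_\lambda$.

(ii) If $(D\xi,D\theta)\in\overline{A_0}$, then $v(\xi,\theta)\perp C$ by \eqref{eq:green} and
continuity, so $v(\xi,\theta)\in N$. For an arbitrary $(\xi,\theta)\in\cB$, part (i) applies
to $(D\xi,D\theta)$. Subtracting smooth representatives of $(h_\pm,\pm\lambda h_\pm)$ leaves a
pair whose port vector is in $N$. Thus the class of $v(\xi,\theta)$ is the element of
$U_+\oplus U_-$ given by $(h_+,h_-)$. If this class is zero, then $h_\pm=0$.

(iii) Let $\mu_1\in\cN_P$ and $\mu_2\in\cN_S$. Then $\mu_1+\mu_2\in\ker(\pm\lambda P-JS)$ if and
only if $(\mu_1,\pm\lambda\mu_2)\in\cB_0$. By (F1) and Lemma \ref{lem:kerD},
\[
\dim U_\pm=\deg\Delta(\pm\lambda,\cdot)-n_0 .
\]
These two numbers are equal, because
$\det(\lambda-JG)^*=\det(\lambda+GJ)=\det(\lambda+JG)$. By (ii) they do not depend on
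$\lambda$, so both degrees equal $\deg_s\Delta$. Finally,
$2\nu=\dim C-\dim N=(2m-\dim Z)-(\dim Z-2d)$ by Proposition \ref{prop:Z}.

(iv) If $\deg_s\Delta=0$ then $\nu=0$ by \eqref{eq:nu}. Suppose $\nu=0$. Since $\det P$ is the
coefficient of $\lambda^n$ in $\Delta$,
\[
\deg_s\Delta=n_0\le\dim\cN_P\le\dim\ker P=\deg\det P\le\deg_s\Delta .
\]
Hence $\cN_P=\ker P$. This space of exponential polynomials is translation invariant, so
$\Pd$ annihilates it. By (F1), $\Pd=\Psi P$. For $\mu_1\in\ker P$, the left side of the first
identity in \eqref{eq:null} is then a boundary functional of $P\theta$. This forces
$S\mu_1=0$, and so $\mu_1=0$. Thus $\deg_s\Delta=\dim\ker P=0$.
\end{proof}

\subsection{The index formula and the Dirac property}

\begin{thm}\label{thm:dirac}
Under Assumption \ref{ass}, the number $d$ is given by \eqref{eq:index}. In particular it
depends only on $J$ and $G$, and not on the choice of energy ports satisfying that
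assumption. Furthermore
\[
\deg_s\Delta=m-2r+d,\qquad\dim\big(\cA^\perp/\overline{\cA}\big)=2d .
\]
Hence $\overline{\cA}$ is a Dirac structure if and only if the port constraints are first
class.
\end{thm}

\begin{proof}
The relation $\deg_s\Delta=m-2r+d$ follows from \eqref{eq:nu} and $\dim Z=2r+n_0$.

Apply it first to the same $P,S$ with $J=0$. By \eqref{eq:triple} the port constraints then
involve $\dot\chi$ only, so that $d=0$ and $r=\dim\cX$. We obtain
\[
2p=\deg\det P+2\dim\cX .
\]
Return to the given $J$. The proof of Proposition \ref{prop:vN}(iii) shows that
$\deg_s\Delta=\deg\Delta(1,\cdot)=\deg\det P+\deg\det(I-JG)$. Hence
\[
d=\deg\det(I-JG)-\delta-2\dim\cX+2r ,
\]
and Proposition \ref{prop:r} turns this into \eqref{eq:index}.

Let $(h,k,y)\in\cA^\perp$. Then $(h,k)$ satisfies the hypothesis of Proposition
\ref{prop:vN}(i). After subtracting an element of $\overline{\cA}$ we may therefore assume that
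$h=k=0$. Now $(0,0,y)\in\cA^\perp$ if and only if $y\in Z$. We claim that
$(0,0,y)\in\overline{\cA}$ if and only if $y\in N$. Necessity holds because $\overline{\cA}$ is
contained in $\cA^\perp$ and in $\cH\times\cH\times C$. Conversely, if $y=v(\xi,\theta)\in N$, then
$(D\xi,D\theta,0)\in\overline{\cA}$ by Proposition \ref{prop:vN}(ii), and we subtract this from
$(D\xi,D\theta,y)$. So $\cA^\perp/\overline{\cA}\cong Z/N$, which has dimension $2d$.
\end{proof}

\begin{note}
The relation $\deg_s\Delta=m-2(r-d)-d$ has the form of Dirac's count of degrees of freedom.
Of the $m$ boundary conditions suggested by the balance equation, each first-class constraint
removes two, and each second-class constraint removes one.
\end{note}

\subsection{Well-posed and ill-posed terminations}

For a passive termination $K$, let $\widehat K$ be the image of $K\cap C$ in $C/N$. By
Proposition \ref{prop:vN}(ii), the closure $\overline{A_K}$ depends only on $\widehat K$.

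\begin{proposition}\label{prop:dfc}
For every passive termination $K$ and every $\lambda>0$,
\begin{equation}\label{eq:dfc}
\dim\ran(\lambda-A_K)^\perp=\dfc K=\nu-\dim\widehat K
=d-\dim(K^\perp\cap Z)+\dim(K\cap N).
\end{equation}
\end{proposition}

\begin{proof}
Since $A_0\subset A_K$, the orthogonal complement is contained in $\cM_{-\lambda}$. For
$\xi'\in\ker(\lambda P+JS)$ and $(\xi,\theta)\in\cB$, equation \eqref{eq:green} gives
\[
\langle D\xi',D(\lambda\xi-\theta)\rangle=-q\big(v(\xi',-\lambda\xi'),v(\xi,\theta)\big).
\]
So the complement is isomorphic to $U_-\cap\widehat K^\perp=(U_++\widehat K)^\perp$, computed in
$C/N$. As $\widehat K$ is nonpositive, $U_+\cap\widehat K=0$. The dimension is therefore
$\nu-\dim\widehat K$, for every $\lambda>0$. Next, $K\cap C=(K^\perp+Z)^\perp$ gives
\begin{equation}\label{eq:KC}
\dim(K\cap C)=m-\dim Z+\dim(K^\perp\cap Z).
\end{equation}
Together with $\dim\widehat K=\dim(K\cap C)-\dim(K\cap N)$ and \eqref{eq:nu}, this yields the last
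expression.
\end{proof}

In a space of signature $(k,k)$, choose coordinates in which the form is $|x_+|^2-|x_-|^2$. The
nonpositive subspaces of dimension $k$ are the graphs $x_+=\Gamma x_-$ of contractions, and the
isotropic ones are those with $\Gamma$ orthogonal. The decoupled passive terminations are thus
parametrized by pairs of contractions $(\Gamma_D,\Gamma_L)$. This defines their topology.

\begin{lemma}\label{lem:generic}
Let $E$ be a subspace of a space of signature $(k,k)$. There is an isotropic subspace $L$ of
dimension $k$ with $\dim(L\cap E)=\max(0,\dim E-k)$.
\end{lemma}

\begin{proof}
By enlarging or shrinking $E$, it suffices to find $L$ with $L\cap E=0$ when $\dim E=k$. Write
$E=\{M_-x_-+M_+x_+=0\}$, where $(M_-,M_+)$ is a $k\times2k$ matrix of rank $k$. Take polar
decompositions $M_\pm=Q_\pm O_\pm$, with $Q_\pm\ge0$ and $O_\pm$ orthogonal. The rank condition
gives $\ker Q_-\cap\ker Q_+=0$, so $Q_-+Q_+$ is invertible. With $\Gamma=O_+^\top O_-$, the matrix
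$M_-+M_+\Gamma=(Q_-+Q_+)O_-$ is invertible. Take for $L$ the graph of $\Gamma$.
\end{proof}

We can now answer the question of the introduction.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, every passive termination satisfies
\[
\dfc K\le\min(d,\nu).
\]
Equality holds for some decoupled lossless termination, and on an open dense set of decoupled
passive terminations. Consequently, if $\Delta$ depends on $s$, the following are equivalent:
\begin{enumerate}
\item[(a)] the number $d$ in \eqref{eq:index} is zero;
\item[(b)] $\overline{\cA}$ is a Dirac structure;
\item[(c)] every passive termination is well-posed;
\item[(d)] every decoupled lossless termination is well-posed.
\end{enumerate}
If $\Delta$ does not depend on $s$, every passive termination is well-posed.
\end{thm}

\begin{proof}
The form $q$ is semidefinite on $K$, so a vector of $K$ with $q(v,v)=0$ lies in $K^\perp$. Hence
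$K\cap N\subset K^\perp\cap Z$, and the inequality follows from \eqref{eq:dfc}.

Let $\pi_D,\pi_L$ be the projections of $V$ onto $V_D,V_L$. By (F1) and (F3), the boundary values
of $\tau$ are arbitrary on $\cB$. Taken by themselves, so are those of $\varepsilon$. Thus
$\pi_DC=V_D$ and $\dim\pi_LC\ge2p$, which means that
\[
Z\cap V_D=0,\qquad\dim(Z\cap V_L)\le2p .
\]
Choose $K_D\subset V_D$ by Lemma \ref{lem:generic} with $E=\pi_DZ$. The space
$Z'=Z\cap(K_D\oplus V_L)$ has dimension
\[
\dim(Z\cap V_L)+\max(0,\dim\pi_DZ-\delta)=\max\big(\dim(Z\cap V_L),\ \dim Z-\delta\big),
\]
and $\pi_L$ is injective on it. Choose $K_L\subset V_L$ by Lemma \ref{lem:generic} with
$E=\pi_LZ'$. Then $K=K_D\oplus K_L$ is lossless, so $K^\perp=K$, and
\[
\dim(K\cap Z)=\max(0,\dim Z'-2p)=\max(0,\dim Z-m).
\]
By \eqref{eq:KC} and \eqref{eq:nu},
\begin{equation}\label{eq:transv}
\dim(K\cap C)=\max(0,m-\dim Z)=\max(0,\nu-d).
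\end{equation}
Any passive termination satisfying \eqref{eq:transv} has
$\dfc K\ge\nu-\dim(K\cap C)=\min(d,\nu)$.

By \eqref{eq:KC}, the value \eqref{eq:transv} is the least possible. It therefore expresses that a
matrix depending affinely on $(\Gamma_D,\Gamma_L)$ has maximal rank. This holds at one point, hence
outside a proper algebraic subset. The pairs of contractions form a convex set with nonempty
interior, so it holds on an open dense subset of them.

The remaining assertions follow from Proposition \ref{prop:vN}(iv) and Theorem \ref{thm:dirac}.
\end{proof}

Let us translate the result into a statement on solutions. A \emph{mild solution} is a continuous
$h:[0,\infty)\to\cH$ such that $\big(\int_0^th,\ h(t)-h(0)\big)\in\overline{A_K}$ for all $t$. This
includes the smooth solutions satisfying the termination, and their locally uniform limits in the
energy norm.

\begin{proposition}\label{prop:cauchy}
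Let $K$ be a passive termination.
\begin{enumerate}
\item[(i)] If $K$ is well-posed, the mild solutions are the orbits of a contraction semigroup on a
closed subspace of finite codimension in $\cH$.
\item[(ii)] Let $K$ be ill-posed, and suppose that $\Delta$ has no nonconstant factor depending on
$s$ alone. Then the initial values of mild solutions lie in a closed subspace of infinite
codimension. Its defining conditions can be chosen to remain linearly independent on the states
$D\xi_0$ with $\xi_0$ smooth and compactly supported in $(a,b)$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $h$ is a mild solution, the averages $h_\epsilon(t)=\epsilon^{-1}\int_t^{t+\epsilon}h$ satisfy
$(h_\epsilon,h_\epsilon')\in\overline{A_K}$. Hence $h$ takes values in $\overline{\dom A_K}$ and
$\|h\|$ is nonincreasing. In particular $h$ is determined by $h(0)$.

(i) The multivalued part of a maximal dissipative relation is the orthogonal complement of its
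domain, and its operator part is maximal dissipative in the closure of the domain \cite{BHS}. The
Lumer-Phillips theorem gives the semigroup. The codimension is finite by Proposition
\ref{prop:def}.

(ii) For $\lambda>0$ the Laplace transform $\hat h$ satisfies
$(\hat h(\lambda),\lambda\hat h(\lambda)-h(0))\in\overline{A_K}$. So
$h(0)\in\ran(\lambda-\overline{A_K})$. By Propositions \ref{prop:def} and \ref{prop:dfc} there is a
nonzero $\xi_\lambda\in\ker(\lambda P+JS)$, independent of $h$, with
$\langle D\xi_\lambda,h(0)\rangle=0$.

By hypothesis, each complex number is a root of $\Delta(-\lambda,\cdot)$ for at most $n$ values of
$\lambda$. We may thus choose positive $\lambda_1,\lambda_2,\dots$ whose sets of roots are disjoint
from each other and from the roots of $\det D^*D$. By (F1) the functions $D^*D\xi_{\lambda_j}$ are
nonzero and linearly independent. For compactly supported $\xi_0$ we have
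$\langle D\xi_{\lambda_j},D\xi_0\rangle=\int_a^b(D^*D\xi_{\lambda_j})^\top\xi_0\,dz$, and both claims
follow.
\end{proof}

\begin{note}
Well-posed terminations exist for every value of $d$. Take a nonpositive subspace of dimension
$\nu$ in $C/N$, and extend its preimage in $C$ to a passive termination. By \eqref{eq:dfc} this
termination is well-posed. So is the periodic termination $w(a)=w(b)$, since the vectors $(y,y)$
with $y\in\Zl$ span a subspace of dimension $d$ in $Z/N$.
\end{note}

\begin{note}
Terminations containing springs or masses are covered as well. Adjoin a state $\rho\in\R^k$ with
energy $\frac12|\rho|^2$, and regard $(\rho,\dot\rho)$ as additional free port variables with power
form $2\rho^\top\dot\rho$. Then $A_0$, $Z$, $N$ and $d$ are unchanged, each $\cM_\lambda$ gains the
summand $\R^k$, and $m$ and $\nu$ increase by $k$. The proof of Proposition \ref{prop:dfc} applies
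without change. For $d=0$, all such passive terminations are therefore well-posed.
\end{note}

\subsection{Examples}

If $G$ and $G^{-1}$ are both proper, then $r=0$ by Proposition \ref{prop:r}. Every passive
termination is then well-posed, whatever $J$ may be. For constant $G$ this recovers the generation
result of \cite{LZM}. In Examples \ref{ex:bbm} and \ref{ex:rod}, the bound $r\le\dim\cX+\dim\cE$
shows that we have found all port constraints. In those examples, and in Examples \ref{ex:string}
and \ref{ex:ring}, we have $\cN_P=0$, so that $\nu=\deg_s\Delta$.

\begin{example}
Return to the rod of Example \ref{ex:rod}. For $\alpha'>0$ we have $m=6$, $r=d=2$ and $\nu=4$. The
lossless termination $\sigma=0$, $\dot\chi=0$ at both ends has $K\cap Z=0$. Its deficiency is $2$,
and Proposition \ref{prop:cauchy}(ii) applies.

For $\alpha'=0$ we have $m=4$, $r=1$, $d=0$ and $\nu=2$, and every passive termination is
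well-posed. The reduced port variables at each end are $\sigma$ and $\upsilon-\dot\chi_1$. Note that
passing to the closure may relax a boundary condition. The terminations $\upsilon=\varepsilon_1=0$
and $\sigma=\varepsilon_1=0$ have the same $\widehat K$. They thus give the same semigroup, that of
the free rod, and the condition $\upsilon=0$ is lost. This is a dynamic form of the conflict
described in \cite{RBDM}.
\end{example}

\begin{example}
More generally, let
\[
J=\begin{pmatrix}0&s^l\\-(-s)^l&0\end{pmatrix},\qquad G=\diag(g_1,g_2),
\]
where $g_j$ is nonnegative on the imaginary axis and $\deg g_j=-2k_j\le0$. The case $l=1$ is a rod
and $l=2$ is a beam. Here $\delta=2l$. The three degrees in \eqref{eq:index} are
$2\max(0,l-k_1-k_2)$, $2k_1+2k_2$ and $2\max(l,k_1)+2\max(l,k_2)$. Hence
\[
d=2\max\big(0,\ \min(k_1,l)+\min(k_2,l)-l\big).
\]
Non-local elasticity of any order gives $d=0$ as long as the inertia is local. A second-order
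non-local law combined with second-order inertia gives $d=0$ for the beam and $d=2$ for the rod.
\end{example}

\begin{example}\label{ex:string}
Second-class constraints also occur for local energies. Consider the axially moving string
$u_{tt}+2cu_{zt}=u_{zz}$ with $c\ne0$. Take $\xi=(u,u_t)$ and
\[
J=\begin{pmatrix}0&1\\-1&-2cs\end{pmatrix},\qquad P=I,\qquad S=\diag(-s^2,1).
\]
Then $\tau=u_t$, $\Sigma=-2c$, $\chi=u$ and $\varepsilon=-u_z$, and the energy is
$\frac12\int(u_z^2+u_t^2)\,dz$. The only constraint is $\tau=\dot\chi$. It corresponds to
$y=(-1/(2c),1,0)$, with $\beta(y,y)=-1/(2c)$. So $m=3$, $d=1$ and $\nu=2$.
\end{example}

\begin{example}\label{ex:ring}
One might hope that, once the power ports are terminated, some passive termination of the energy
ports is compatible with them. This is false. Take $J=sI_2$, $P=\diag(1,1-s^2)$ and $S=I$, a
transport equation next to the equation of Example \ref{ex:bbm}. Then $p=1$ and $\nu=3$. Join the
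two lines into a ring by the lossless termination
\[
K_D:\qquad e_1(b)=e_2(a),\qquad e_2(b)=e_1(a).
\]
On $C$ we have $\varepsilon=e_2$ at both ends. An element of $(K_D\oplus K_L)\cap C$ is therefore
determined by its component in $K_L$. Hence $\dim\widehat K\le2<\nu$, and $K_D\oplus K_L$ is
ill-posed for \emph{every} passive termination $K_L$ of the energy ports.
\end{example}

\section{Conclusions}

We have determined when the power ports and the energy ports of a linear boundary port-Hamiltonian
system can be terminated separately. The result holds for constant coefficients on a bounded
interval, with nonsingular $P$ and $S$ and a nonnegative Hamiltonian density. The obstruction is the
number $d$ of second-class port constraints, which \eqref{eq:index} computes from the behaviour of
$J$ and $G$ at infinity. First-class constraints may relax boundary conditions in the energy closure,
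but leave every passive termination well-posed. Second-class constraints destroy the Dirac property.
Unless the dispersion polynomial is independent of the wave number, they also make a generic
decoupled passive termination ill-posed. Boundary conditions should then be chosen in the reduced
port space $C/N$.

The number $d$ is attached to the pair $(J,G)$, and one partial differential equation may have
several such descriptions. We have not determined which equations admit a description with $d=0$.
Singular constitutive symbols and variable coefficients are not treated either.

\end{document}
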